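\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\fro}{\mathrm{F}}
\newcommand{\Xs}{X_\star}
\newcommand{\Ss}{S_\star}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dn}[1]{\|#1\|_\diamond}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\SVD}{SVD}

\begin{document}

\title{A Short Proof and a Correction of the Recovery Guarantee for Learned Robust Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learned Robust Matrix Completion (LRMC) separates a low-rank matrix from sparse outliers by soft-thresholding and scaled gradient descent. Its recovery theorem, due to Cai, Kundu, Liu, and Yin, asserts linear convergence at rate $1-0.6\eta$ for all step sizes $\eta\in[1/4,8/9]$. This paper gives a short, self-contained analysis that never aligns the factors: one inequality in one norm controls both the iteration and the spectral initialization. The analysis also shows that the theorem needs a correction. A rank-one example violates it for every $\eta\in(10/13,8/9]$, where $10/13\approx0.769$. Under the original hypotheses, we prove the asserted rate for all $0<\eta\le0.767$, with a smaller constant. For the remaining step sizes we prove linear convergence at rate $2.007\eta-1$, and no rate below $2\eta-1$ is possible there.
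\end{abstract}

\section{Introduction}\label{sec:intro}
Low-rank models are central to data analysis, but a few grossly corrupted entries can ruin a least-squares fit. Robust principal component analysis (RPCA) asks for the recovery of a rank-$r$ matrix $\Xs\in\mathbb{R}^{n_1\times n_2}$ from
\[
Y=\Xs+\Ss,
\]
where $\Ss$ is sparse and its entries may be arbitrarily large. It is the fully observed case of robust matrix completion.

Cai, Kundu, Liu, and Yin \cite{lrmc}, extending \cite{lrpca}, proposed Learned Robust Matrix Completion (LRMC) for these problems. Their main theorem \cite[Theorem~1]{lrmc}, which is also \cite[Theorem~1]{lrpca}, concerns full observation. Under the hypotheses recalled in Section~\ref{sec:theory}, it asserts that the low-rank iterates $X_k$ and sparse iterates $S_k$ obey
\begin{equation}\label{eq:claimed}
\|X_k-\Xs\|_\fro\le0.03\,(1-0.6\eta)^k\sigma_r(\Xs)
\end{equation}
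and $\supp(S_k)\subseteq\supp(\Ss)$, for every step size $\eta\in[\frac14,\frac89]$.

The published argument compares the two factors of $X_k$ with those of $\Xs$ through an optimal alignment matrix. It has to show that this matrix exists, bound how far it moves in each step, contract two error metrics, and then estimate both metrics again for the initialization. This takes eight lemmas, together with five lemmas and a further estimate imported from \cite{scaledgd}. We show that it suffices to follow the product $X_k$ in a single norm. Doing so also reveals an error component that is multiplied by about $1-2\eta$ in each step, which rules out \eqref{eq:claimed} for the largest step sizes.

\subsection{Related work and main contributions}
The deterministic sparsity model goes back to \cite{cspw}, and induction on the entrywise error to the analysis of alternating projections in \cite{altproj}. Tong, Ma, and Chi \cite{scaledgd} analyzed scaled gradient descent (ScaledGD) for $\eta\le\frac23$ through a distance between aligned factors. The proofs in \cite{lrmc,lrpca} follow that route, as do the tensor versions \cite{dong,wu,feng}. We know of no other proof of the LRMC guarantee.

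Several of our ingredients have appeared before. Scaled gradients are interpreted as orthogonal projections in \cite{ouv}, and Li and Huang \cite{lihuang} track the product of the ScaledGD factors in spectral norm for matrix sensing. The closest work in technique is that of J.-F.~Cai, Lu, and You \cite{cly} on Riemannian methods for matrix completion. Our norm is their ``sharp norm'' with different weights and with the Frobenius norm in place of the spectral norm. They also show that the normal component of the error is quadratically small in their norm; see \cite{wccl} for the earlier Frobenius version. The thresholding lemma and the row-wise estimate for sparse products come from \cite{lrpca,lrmc}. We prove whatever we use from these sources.

This paper makes two contributions:
\begin{enumerate}
\item We derive the recovery guarantee from a single one-step inequality. It also covers the initialization, because a truncated SVD is a fixed point of the scaled gradient step. The result, Theorem~\ref{thm:main}, gives linear convergence on the whole original range of step sizes and gives \eqref{eq:claimed} for all $0<\eta\le0.767$. Rectangular matrices are treated directly.
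\item We show in Theorem~\ref{thm:lower} that \eqref{eq:claimed} is false for every $\eta\in(\frac{10}{13},\frac89]$. Thus the theorem cannot be proved exactly as printed, and our corrected rate is nearly optimal on this range.
\end{enumerate}

\subsection{Notation}
We write $\|M\|_2$, $\|M\|_\fro$, $\|M\|_\infty$, and $\|M\|_{2,\infty}$ for the spectral norm, the Frobenius norm, the largest absolute entry, and the largest Euclidean row norm of a matrix $M$. Its singular values are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, its Moore--Penrose inverse is $M^\dagger$, and its rank-$r$ truncated SVD is $\SVD_r(M)$. The coordinate vectors are $e_i$, and $a\lor b:=\max\{a,b\}$. We set $\kappa:=\sigma_1(\Xs)/\sigma_r(\Xs)$. Soft-thresholding $\cS_\zeta$ maps each entry $x$ to $\mathrm{sign}(x)\max\{|x|-\zeta,0\}$.

\section{Proposed Approach}\label{sec:approach}
Algorithm~\ref{alg} is LRMC with full observation and a constant step size.\footnote{The displayed gradient formulas in \cite{lrmc} contain $S_k$. The proofs there and the algorithm in \cite{lrpca} use the updated $S_{k+1}$, and so do we.} We describe both of its phases by one map on matrices. For $X$ of rank $r$ and any $W$ of the same size, let
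\[
P:=XX^\dagger,\qquad Q:=X^\dagger X,\qquad G:=X-\Xs+W.
\]
Here $P$ and $Q$ are the orthogonal projectors onto the column and row spaces of $X$, and $W$ plays the role of the error in the outlier estimate. Define
\begin{equation}\label{eq:Phi}
\Phi_\eta(X,W):=X-\eta(PG+GQ)+\eta^2GX^\dagger G.
\end{equation}

\begin{algorithm}[t]
\caption{LRMC with full observation \cite{lrmc,lrpca}}\label{alg}
\begin{algorithmic}[1]
\State $S_0=\cS_{\zeta_0}(Y)$
\State $X_0=U_0\Sigma_0V_0^\top=\SVD_r(Y-S_0)$
\State $L_0=U_0\Sigma_0^{1/2}$, \ $R_0=V_0\Sigma_0^{1/2}$
\For{$k=0,1,2,\dots$}
\State $S_{k+1}=\cS_{\zeta_{k+1}}(Y-X_k)$
\State $G_k=X_k+S_{k+1}-Y$
\State $L_{k+1}=L_k-\eta\,G_kR_k(R_k^\top R_k)^{-1}$
\State $R_{k+1}=R_k-\eta\,G_k^\top L_k(L_k^\top L_k)^{-1}$
\State $X_{k+1}=L_{k+1}R_{k+1}^\top$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Iterative updates}
If $X_k=L_kR_k^\top$ has rank $r$, then both factors have full column rank, the next step is well defined, and
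\[
X_k^\dagger=R_k(R_k^\top R_k)^{-1}(L_k^\top L_k)^{-1}L_k^\top.
\]
Multiplying out $L_{k+1}R_{k+1}^\top$ therefore gives
\begin{equation}\label{eq:step}
X_{k+1}=\Phi_\eta(X_k,\,S_{k+1}-\Ss).
\end{equation}
The factors play no further role.

\subsection{Initialization}
Suppose that $X=\SVD_r(\Xs-W)$ has rank $r$. Then $-G$ is the discarded part of the SVD, so $PG$, $GQ$, and $X^\dagger G$ all vanish. Hence, for every $\eta$,
\begin{equation}\label{eq:fixed}
X=\Phi_\eta(X,W).
\end{equation}
The initial point $X_0$ is such a truncation, with $W=S_0-\Ss$.

\section{Theoretical results}\label{sec:theory}
The assumptions and thresholds are those of \cite{lrmc}.

\begin{assumption}[$\mu$-incoherence]\label{as:inc}
The matrix $\Xs$ has rank $r$, and its compact SVD $U_\star\Sigma_\star V_\star^\top$ satisfies
\[
\|U_\star\|_{2,\infty}\le\sqrt{\mu r/n_1},\qquad\|V_\star\|_{2,\infty}\le\sqrt{\mu r/n_2}.
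\]
\end{assumption}

\begin{assumption}[$\alpha$-sparsity]\label{as:sp}
The matrix $\Ss$ is $\alpha$-sparse, where $\alpha>0$: every row has at most $\alpha n_2$ nonzero entries, and every column has at most $\alpha n_1$.
\end{assumption}

\begin{theorem}[Guaranteed recovery]\label{thm:main}
Let Assumptions~\ref{as:inc} and~\ref{as:sp} hold with
\[
\delta:=\alpha\mu r^{3/2}\kappa\le10^{-4}.
\]
Run Algorithm~\ref{alg} with $\zeta_0=\|\Xs\|_\infty$, $\zeta_{k+1}=\|X_k-\Xs\|_\infty$, and $0<\eta\le0.99$. Then all iterates are well defined, and for every $k\ge0$,
\begin{gather*}
\|X_k-\Xs\|_\fro\le10\delta\,\tau^k\sigma_r(\Xs),\\
\supp(S_k)\subseteq\supp(\Ss),
\end{gather*}
where
\[
\tau:=(1-0.6\eta)\lor\big((2+70\delta)\eta-1\big)<1.
\]
In particular, if $\eta\le0.767$, then $\tau=1-0.6\eta$ and \eqref{eq:claimed} holds with $0.001$ in place of $0.03$.
\end{theorem}

The second term in $\tau$ cannot be dropped.

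\begin{theorem}[Lower bound for large steps]\label{thm:lower}
For every $n\ge2\cdot10^4$, there is an $n\times n$ instance satisfying Assumptions~\ref{as:inc} and~\ref{as:sp} with $\delta=2/n$ on which Algorithm~\ref{alg}, with the thresholds above and any $\eta\in[\frac23,1]$, gives
\[
\|X_k-\Xs\|_\fro\ge\delta\big((2-3\delta)\eta-1\big)^k\sigma_r(\Xs)
\]
for all $k\ge0$. Consequently, for each $\eta\in(\frac{10}{13},\frac89]$, the bound \eqref{eq:claimed} fails on some admissible instance.
\end{theorem}

Both theorems are proved in Section~\ref{sec:proofs}. For a concrete violation, take $n=2\cdot10^4$, $\eta=\frac89$, and $k=12$. The error exceeds $4.8\cdot10^{-6}\sigma_r(\Xs)$, while \eqref{eq:claimed} would place it below $3.3\cdot10^{-6}\sigma_r(\Xs)$.

The two theorems decide the original claim for all step sizes outside the window $0.767<\eta\le\frac{10}{13}$, whose length is below $0.003$. Inside it, our rate exceeds $1-0.6\eta$ by less than $0.006$, and equals $1-0.6\eta$ whenever $\eta\le2/(2.6+70\delta)$. We do not determine whether \eqref{eq:claimed} holds there for all $\delta\le10^{-4}$.

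\vspace{0.05in}
\noindent\textbf{Technical innovation.}
By \eqref{eq:step} and \eqref{eq:fixed}, a local contraction estimate for $\Phi_\eta$ serves twice. Iterating it gives convergence. Applying it along a path of fixed points that starts at $\Xs$ shows, by a standard continuity argument, that $X_0$ lies in the region of contraction. No separate row-wise perturbation bound for singular vectors is needed.

\section{Proofs}\label{sec:proofs}
We use two textbook facts. The first is Weyl's inequality, $|\sigma_i(M)-\sigma_i(M')|\le\|M-M'\|_2$. The second is that $\SVD_r(M)$ is unique and continuous on the set where $\sigma_r(M)>\sigma_{r+1}(M)$.

Until Section~\ref{sec:lower}, the hypotheses of Theorem~\ref{thm:main} are in force. Scaling $\Xs$ and $\Ss$ by a positive constant scales $X_k$ and $S_k$ by the same constant, so we take $\sigma_r(\Xs)=1$. Let $a_\ell:=\frac13\sqrt{n_\ell/(\mu r)}$ for $\ell=1,2$, and define the norm
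\begin{align*}
\dn{M}:={}&\|M\|_\fro\lor a_1\|M\|_{2,\infty}\\
&\lor a_2\|M^\top\|_{2,\infty}\lor a_1a_2\|M\|_\infty.
\end{align*}
To treat its four parts at once, we write it as
\begin{equation}\label{eq:norm}
\dn{M}=\max_{A,B}\|AMB\|_\fro.
\end{equation}
Here and below, $A$ ranges over the identity $I$ and the row vectors $a_1e_i^\top$, while $B$ ranges over $I$ and the column vectors $a_2e_j$.

\subsection{Proof of Theorem~\ref{thm:main}}
The theorem follows from the next three statements. The first two are deduced from Lemma~\ref{lm:step} in Sections~\ref{sec:local} and~\ref{sec:init}.

\begin{theorem}[Local linear convergence]\label{thm:local}
If $\dn{X_k-\Xs}\le10\delta$, then $X_{k+1}$ is well defined and
\[
\dn{X_{k+1}-\Xs}\le\tau\dn{X_k-\Xs}.
\]
\end{theorem}

\begin{theorem}[Guaranteed initialization]\label{thm:init}
The initial point satisfies $\dn{X_0-\Xs}\le10\delta$.
\end{theorem}

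\begin{lemma}\label{lm:thr}
For $k=0$, and for every $k\ge1$ such that $X_{k-1}$ is defined, $\supp(S_k)\subseteq\supp(\Ss)$ and $\|S_k-\Ss\|_\infty\le2\zeta_k$. In particular, $S_k-\Ss$ is $\alpha$-sparse.
\end{lemma}
\begin{proof}
Put $X_{-1}:=0$. Every entry of $Y-X_{k-1}$ is within $\zeta_k$ of the corresponding entry of $\Ss$. The map $\cS_{\zeta_k}$ sends $[-\zeta_k,\zeta_k]$ to zero and moves no entry by more than $\zeta_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $2+70\delta\le2.007$, we have $\tau<1$ for $0<\eta\le0.99$, and $\tau=1-0.6\eta$ for $\eta\le0.767<2/2.607$. By induction, Theorems~\ref{thm:local} and~\ref{thm:init} give
\[
\|X_k-\Xs\|_\fro\le\dn{X_k-\Xs}\le10\delta\tau^k.
\]
Lemma~\ref{lm:thr} gives the inclusion of supports.
\end{proof}

\subsection{Auxiliary lemma}
If $W$ is $\alpha$-sparse and $x,y$ are unit vectors, the Cauchy--Schwarz inequality gives $\sum_{(i,j)\in\supp(W)}|x_iy_j|\le\sqrt{\alpha n_2}\sqrt{\alpha n_1}$. This yields the familiar bound \cite{cspw,altproj}
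\begin{equation}\label{eq:sparse}
\|W\|_2\le\alpha\sqrt{n_1n_2}\,\|W\|_\infty.
\end{equation}

\begin{lemma}[One-step inequality]\label{lm:step}
Let $X$ have rank $r$, with $\varepsilon:=\dn{X-\Xs}\le10^{-3}$. Let $W$ be $\alpha$-sparse, with $\alpha\sqrt{rn_1n_2}\,\|W\|_\infty\le w$. Then, for every $\eta\in(0,1]$,
\[
\dn{\Phi_\eta(X,W)-\Xs}\le\rho\varepsilon+2\eta w+3\eta(\varepsilon+w)^2,
\]
where $\rho:=(1-0.66\eta)\lor(2\eta-1)$.
\end{lemma}
\begin{proof}
Let $E:=X-\Xs$, so that $G=E+W$. Expanding \eqref{eq:Phi} gives
\begin{equation}\label{eq:split}
\Phi_\eta(X,W)-\Xs=T_1+\eta T_2-\eta T_3+\eta^2T_4,
\end{equation}
where
\begin{align*}
T_1&:=(1-\eta)E-\eta PEQ,&T_3&:=PW+WQ,\\
T_2&:=(I-P)E(I-Q),&T_4&:=GX^\dagger G.
\end{align*}

\noindent\textbf{Incoherence of $X$.}
By Weyl's inequality, $\|X^\dagger\|_2\le1/(1-\varepsilon)$. Write $P=\Xs X^\dagger+EX^\dagger$. The first summand has its columns in the range of $U_\star$, and its spectral norm is $\|P-EX^\dagger\|_2\le1/(1-\varepsilon)$. For $A=a_1e_i^\top$ we have $\|AU_\star\|_2\le\frac13$ and $\|AE\|_2\le\varepsilon$. Therefore
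\begin{equation}\label{eq:inc}
\|a_1e_i^\top P\|_2\lor\|a_2Qe_j\|_2\le\frac{1/3+\varepsilon}{1-\varepsilon}\le0.34,
\end{equation}
where the bound for $Q$ follows by transposition. In particular, $\|AP\|_2\le1$ and $\|QB\|_2\le1$ for all $A$ and $B$.

\vspace{0.05in}
\noindent\textbf{Bound of $T_1$.}
We have $T_1=(1-\eta)(E-PEQ)+(1-2\eta)PEQ$, and $E-PEQ$ is orthogonal to $PEQ$ in the Frobenius inner product. Hence
\begin{equation}\label{eq:pyth}
\|T_1\|_\fro\le\big((1-\eta)\lor|1-2\eta|\big)\varepsilon\le\rho\varepsilon.
\end{equation}
For every pair $(A,B)$ other than $(I,I)$, \eqref{eq:inc} gives $\|APEQB\|_\fro\le0.34\varepsilon$, so $\|AT_1B\|_\fro\le(1-0.66\eta)\varepsilon$. Thus $\dn{T_1}\le\rho\varepsilon$.

\vspace{0.05in}
\noindent\textbf{Bound of $T_2$.}
Since $(I-P)X=X(I-Q)=0$ and $\Xs=\Xs\Xs^\dagger\Xs$,
\[
T_2=-(I-P)E\,\Xs^\dagger\,E(I-Q).
\]
The quantity $\|A(I-P)E\|_\fro$ is at most $\varepsilon$ for $A=I$, and at most $1.34\varepsilon$ otherwise, by \eqref{eq:inc}. The same bounds hold for $\|E(I-Q)B\|_\fro$. As $\|\Xs^\dagger\|_2=1$, we get $\dn{T_2}\le1.8\varepsilon^2$.

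\vspace{0.05in}
\noindent\textbf{Bound of $T_3$.}
By \eqref{eq:sparse}, $\|WQ\|_\fro\le\sqrt r\,\|W\|_2\le w$. A row of $WQ$ combines at most $\alpha n_2$ rows of the symmetric matrix $Q$, each of length at most $1/a_2$ by \eqref{eq:inc}. Since $a_1/a_2=\sqrt{n_1/n_2}$,
\[
\|a_1e_i^\top WQ\|_2\le\alpha n_2\|W\|_\infty\,a_1/a_2\le w.
\]
Together with the transposed argument, this shows
\begin{equation}\label{eq:WQ}
\|AWQ\|_\fro\lor\|PWB\|_\fro\le w\quad\text{for all }A,B.
\end{equation}
Now $AT_3B=(AP)(PWB)+(AWQ)(QB)$, so $\dn{T_3}\le2w$.

\vspace{0.05in}
\noindent\textbf{Bound of $T_4$.}
From $X^\dagger=QX^\dagger=X^\dagger P$ we obtain
\[
AT_4B=(AE+AWQ)\,X^\dagger\,(EB+PWB).
\]
By \eqref{eq:WQ}, $\dn{T_4}\le(\varepsilon+w)^2/(1-\varepsilon)\le1.01(\varepsilon+w)^2$.

Substituting the four bounds into \eqref{eq:split} proves the lemma.
\end{proof}

\subsection{Proof of local linear convergence}\label{sec:local}
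\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\varepsilon:=\dn{X_k-\Xs}\le10\delta\le10^{-3}$. By Weyl's inequality, $X_k$ has rank exactly $r$, so \eqref{eq:step} applies. By Lemma~\ref{lm:thr}, $W:=S_{k+1}-\Ss$ is $\alpha$-sparse and
\[
\|W\|_\infty\le\frac{2\varepsilon}{a_1a_2}=\frac{18\mu r\varepsilon}{\sqrt{n_1n_2}}.
\]
We may thus take $w=18\delta\varepsilon$ in Lemma~\ref{lm:step}, which gives
\begin{align*}
\dn{X_{k+1}-\Xs}&\le\big(\rho+36\delta\eta+30\delta\eta(1+18\delta)^2\big)\varepsilon\\
&\le(\rho+70\delta\eta)\varepsilon\le\tau\varepsilon.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of guaranteed initialization}\label{sec:init}
\begin{proof}[Proof of Theorem~\ref{thm:init}]
By Lemma~\ref{lm:thr} and Assumption~\ref{as:inc}, $W:=S_0-\Ss$ is $\alpha$-sparse and
\[
\|W\|_\infty\le2\|\Xs\|_\infty\le2\mu r\kappa/\sqrt{n_1n_2}.
\]
Hence $\alpha\sqrt{rn_1n_2}\,\|W\|_\infty\le2\delta$, and $\|W\|_2\le2\delta<\frac12$ by \eqref{eq:sparse}. For $t\in[0,1]$, Weyl's inequality shows that exactly $r$ singular values of $\Xs-tW$ exceed $\frac12$. So
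\[
Z_t:=\SVD_r(\Xs-tW)
\]
is a continuous path of rank-$r$ matrices from $Z_0=\Xs$ to $Z_1=X_0$.

If the claim failed, some $t$ would satisfy $\dn{Z_t-\Xs}=10\delta$. By \eqref{eq:fixed}, $Z_t=\Phi_{1/2}(Z_t,tW)$. Lemma~\ref{lm:step} with step size $\frac12$ and $w=2\delta$ would then give
\[
10\delta\le6.7\delta+2\delta+1.5(12\delta)^2<9\delta,
\]
a contradiction.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\begin{remark}
The same proof tolerates $\sqrt r$ times more outliers: Theorem~\ref{thm:main} remains true with $\delta:=\alpha\mu r\kappa$ if the error is measured in spectral norm. Use $\|\cdot\|_2$ in \eqref{eq:norm}, and drop $\sqrt r$ from the condition on $w$. Only \eqref{eq:pyth}, which concerns the pair $(I,I)$, needs a substitute. For this pair, write
\[
T_1=(1-\tfrac32\eta)E-\tfrac\eta2(I-2P)E(I-2Q)+\eta T_2.
\]
The matrices $I-2P$ and $I-2Q$ are orthogonal, and $\|T_2\|_2\le\varepsilon^2$. Hence $\|T_1+\eta T_2\|_2\le\rho\varepsilon+2\eta\varepsilon^2$. For $\eta\le0.99$ we also have $\eta^2\|T_4\|_2\le\eta(\varepsilon+w)^2$, so Lemma~\ref{lm:step} keeps its constants.
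\end{remark}

\subsection{Proof of the lower bound}\label{sec:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $J$ be the $n\times n$ all-ones matrix, and let $C$ be the permutation matrix of a cyclic shift by one position. Take
\[
\Xs=J,\qquad\Ss=3(C-I).
\]
Then $r=\mu=\kappa=1$, $\alpha=\delta=2/n$, and $\sigma_r(\Xs)=\|J\|_\fro=n$. Since $\zeta_0=1$, we have $Y-S_0=J-2I$, and so $X_0=(1-\delta)J$.

Suppose that $X_k=(1+d)J$ with $|d|\le\delta$, so that $\zeta_{k+1}=|d|$. The entries of $G_k$ equal $|d|$ on the diagonal, $-|d|$ on $\supp(C)$, and $d$ elsewhere. Every row and column of $G_k$ therefore sums to $n(1-\delta)d$. Moreover, $P=Q=J/n$ and $X_k^\dagger=J/(n^2(1+d))$. Thus \eqref{eq:step} gives $X_{k+1}=(1-md)J$, where
\[
m=2\eta(1-\delta)-1-\frac{\eta^2(1-\delta)^2d}{1+d}.
\]
The last term has magnitude at most $\eta\delta$, so
\[
0<(2-3\delta)\eta-1\le m\le1.
\]
In particular $|md|\le\delta$, and the lower bound follows by induction.

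If $\eta>\frac{10}{13}$, then $2\eta-1>1-0.6\eta$. Choose $n$ so large that $(2-3\delta)\eta-1>1-0.6\eta$. Then \eqref{eq:claimed} fails for all sufficiently large $k$.
\end{proof}

\begin{remark}
The step of \cite{lrmc} that fails is the bound on the term $\mathfrak{R}_1$ in the proof of local convergence. It is quoted from \cite{scaledgd}, where $\eta\le\frac23$ is assumed, but is applied up to $\eta=\frac89$. To see the failure, let $\Xs=uu^\top$ for a unit vector $u$, and let both factors equal $(1+t)u$. Then $\mathfrak{R}_1/t^2\to(1-2\eta)^2$ as $t\to0$. At $\eta=\frac89$ this limit is $49/81$, whereas the quoted bound would give $\mathfrak{R}_1/t^2<0.05$.
\end{remark}

\section{Conclusion}
The recovery guarantee of LRMC follows from one inequality for the product of its factors, applied to the iteration and to a path of truncated SVDs. Under the original hypotheses, the algorithm converges linearly and reports no false outliers for all step sizes up to $0.99$. The rate $1-0.6\eta$ holds for $\eta\le0.767$ and fails in general for $\eta>10/13$, where the worst-case rate lies between $2\eta-1$ and $2.007\eta-1$.

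\end{document}
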